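\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\toP}{\xrightarrow[n\to\infty]{\P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title[Sparse and correlated networks of growing depth]{On the Jacobian Norm of Sparse and Correlated Neural Networks of Growing Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The spectral norm of the input-output Jacobian governs how much a deep network can amplify gradients. Dadoun, Hayou, Salam, Seddik and Youssef showed that, at fixed depth, this norm is insensitive to moderate sparsity and to very weak correlations of the weights. We prove a universality theorem for every depth $L=o(n)$, where $n$ is the width, under weaker hypotheses of both kinds. Gaussian weights may have correlations $o(n^{-1}/\log(n/L))$ instead of $o(n^{-3/2}/\log n)$. For sparse weights, depth turns out to help: a magnitude-pruned ReLU network with $d$ weights per neuron has the Jacobian norm of a dense network as soon as $d\gg 1+\log n/\sqrt L$. Any diverging $d$ is therefore enough when $L\ge\log^2n$. The correlation bound is optimal up to a factor $\log(n/L)$, and the term $\log n/\sqrt L$ up to a factor $\log L$.
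\end{abstract}

\maketitle

\section{Introduction}

Whether a deep neural network can be trained by gradient descent depends to a large extent on its input-output Jacobian at initialization. The Jacobian has one factor per layer, so a small bias in each factor makes gradients vanish or explode exponentially. Its spectral norm is the largest amplification that a back-propagated signal can undergo.

Much is known for dense networks with independent weights. Pennington, Schoenholz and Ganguli~\cite{PSG} computed the limiting spectrum by free probability, and Berlyand et al.~\cite{BSSSS} proved convergence of the norm for Gaussian ReLU networks of fixed depth. When the depth grows with the width, Hanin and Nica~\cite{HN} described the action of the Jacobian on a fixed vector, and Hanin and Jiang~\cite{HJ} studied the global distribution of the singular values of long products. Recently, Liu and Zou~\cite{LZ} obtained Tracy--Widom fluctuations for the norm of a product of $o(n)$ real Ginibre matrices of size $n$.

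Pruned and correlated weights are less well understood. The closest work to ours is that of Dadoun, Hayou, Salam, Seddik and Youssef~\cite{DHSSY}. Using the universality principle of~\cite{BvH}, they showed that such weights give the same Jacobian norm as i.i.d.\ Gaussian ones when the depth is fixed. Their result needs a number $d$ of weights per neuron that exceeds a power of $\log n$, or correlations $o(n^{-3/2}/\log n)$. For a single sparse matrix, the threshold is known to be $d\asymp\log n$, and below it the normalized norm diverges~\cite{BBK,TY}. For a single symmetric Gaussian matrix, Banerjee, Mukherjee and Pal~\cite[Theorem~1 and Remark~2]{BMP} allow correlations $O(n^{-1}\log^{-\tau}n)$ with $\tau>4$.

We treat every depth $L=o(n)$, in the two scenarios of~\cite{DHSSY}:
\begin{itemize}
\item \emph{Sparse networks}: the threshold $\log n$ of a single layer is not the threshold of a deep network. After magnitude-based pruning, $d\gg1+\log n/\sqrt L$ suffices, even though the norms of the individual layers may then diverge. Random pruning does not share this property.
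\item \emph{Correlated weights}: any pattern of Gaussian correlations of size $o(n^{-1}/\log(n/L))$ leaves the norm asymptotically unchanged, whereas correlations equal to $32/n$ make it explode exponentially.
\end{itemize}
The positive results are applications of one universality theorem (Theorem~\ref{thm:main}). It contains the main theorem of~\cite{DHSSY}, and both of its hypotheses are weaker even at fixed depth.

Our network is the multi-layer perceptron of width $n$ and depth $L$,
\[
Y_0=W_{\mathrm{in}}\,x,\qquad Y_l=X_l\,\phi(Y_{l-1}),\quad 1\le l\le L .
\]
Here $x\neq0$ is a fixed input, $\phi(y)=\max(y,0)$ acts on each coordinate, and $W_{\mathrm{in}}$ has i.i.d.\ centered Gaussian entries. The real $n\times n$ matrices $X_l$ are independent of each other and of $W_{\mathrm{in}}$. The Jacobian of $Y_L$ with respect to $Y_0$ is
\[
\widehat J=X_L\widehat D_{L-1}\cdots X_1\widehat D_0,\qquad \widehat D_l=\operatorname{Diag}(\mathbf 1_{Y_l>0}).
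\]
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $|\cdot|$, $|\cdot|_4$ for the $\ell^2$ and $\ell^4$ norms of vectors. Limits are taken as $n\to\infty$ with $L=L(n)\ge1$, and $a\gg b$ means $b=o(a)$. In this joint limit, the notion of stability used in~\cite{DHSSY} takes the following form.

\begin{definition}[Stable Jacobian]
A sequence of Jacobians $J$ with $L\to\infty$ is stable if $\log\E\|J\|=o(L)$.
\end{definition}

In each of our positive applications we obtain the stronger statement $\E\|J\|\sim\sqrt{2\ee L}$ when $L\to\infty$.

\section{Jacobian with Independent Gates at Initialization}

Let $D_0,\dots,D_{L-1}$ be independent diagonal matrices with i.i.d.\ Bernoulli$(1/2)$ entries, independent of all weights. Let $G_1,\dots,G_L$ be independent matrices with i.i.d.\ $\mathcal N(0,2/n)$ entries. Set
\[
J_X=X_LD_{L-1}\cdots X_1D_0,\qquad J_G=G_LD_{L-1}\cdots G_1D_0 .
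\]
In~\cite{DHSSY}, passing from $\widehat J$ to $J_X$ is an approximation. For the pruned networks considered below, it is exact. The argument is the sign symmetrization of Hanin and Nica~\cite{HN}, which we adapt to weights that may vanish.

\begin{lemma}[Exactness of independent gates]\label{lem:gates}
Suppose that the entries of the $X_l$ are independent and symmetric, and that their laws have no atom outside $0$. Then $\|\widehat J\|$ and $\|J_X\|$ have the same law.
\end{lemma}

\begin{proof}
Write $Y_0=S_0y$, where $y$ has positive coordinates and $S_0$ is an independent diagonal matrix of uniform signs, and condition on $y$. Put $\widehat H_0=H_0=S_0$, $\widehat H_{l+1}=X_{l+1}\widehat D_l\widehat H_l$ and $H_{l+1}=X_{l+1}D_lH_l$. Then $Y_l=\widehat H_ly$.

Almost surely, $(Y_l)_i=0$ forces row $i$ of $\widehat H_l$ to vanish. This is vacuous for $l=0$. For $l\ge1$, the absence of nonzero atoms implies that $(Y_l)_i=0$ only if row $i$ of $X_l\widehat D_{l-1}$ is zero.

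By symmetry, $\widehat H_l$ has the law of $S\widehat H_l$, where $S$ is a fresh diagonal matrix of uniform signs. Given $\widehat H_l$, the gates $\mathbf 1_{(S\widehat H_ly)_i>0}$ are i.i.d.\ Bernoulli$(1/2)$ on the nonzero rows, and their values on the zero rows are irrelevant. Hence $\widehat H_{l+1}$ has the law of $(X_{l+1}S)D_l\widehat H_l$, which is that of $X_{l+1}D_l\widehat H_l$. By induction, $\widehat JS_0=\widehat H_L$ has the law of $H_L=J_XS_0$.
\end{proof}

The hypotheses of~\cite{DHSSY} involve the two parameters
\[
r_n=\Bigl(\E\max_{l,i,j}|X_{l,ij}|^2\Bigr)^{1/2},\qquad
\rho_n=\max_l\max_{(i,j)\ne(i',j')}|\Cov(X_{l,ij},X_{l,i'j'})| .
\]

\begin{theorem}[Theorem 3.1 in~\cite{DHSSY}]\label{thm:old}
Let $L$ be fixed and let the entries of the $X_l$ be centered with variance $2/n$. If they are independent and $r_n\log^4n\to0$, or if they are jointly Gaussian and $n^{5/2}\rho_n\log n\to0$, then $\|J_X\|/\|J_G\|\to1$ in probability.
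\end{theorem}

We will compare both norms with the spectral edge given by free probability (compare~\cite{PSG,AGT}), namely
\[
\lambda_L=\min_{x>0}\frac{\Phi(x)}x,\qquad \Phi(x)=(1+x)^L(2+x).
\]
The minimum is attained at
\[
u=\frac{\sqrt{L^2+1}-L+1}{L}\in\Bigl[\frac1L,\frac{\sqrt2}L\Bigr].
\]
Thus $\lambda_L\asymp L$ for all $L\ge1$, and $\lambda_L\sim2\ee L$ as $L\to\infty$.

\section{Universality of Jacobian Products at Growing Depth}

From now on $L=o(n)$, and we write $N=n/L\to\infty$ and $m=n/2$.

\begin{theorem}[Universality at sublinear depth]\label{thm:main}
Let $L=o(n)$. Let $X_1,\dots,X_L$ be independent $n\times n$ matrices, independent of the gates, with centered entries of variance $2/n$. Suppose that one of the following holds.
\begin{enumerate}
\item[(A)] The entries are independent, and
\[
r_n^2\Bigl(1+\frac{\log n}{\sqrt L}\Bigr)\to0 .
\]
\item[(A$'$)] The entries are independent and $\E|X_{l,ij}|^s\le\frac2n(\alpha_n+s\beta_n)^{(s-2)/2}$ for all integers $s\ge3$, where $\alpha_n,\beta_n\ge0$ satisfy
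\[
\alpha_n\Bigl(1+\frac{\log n}{\sqrt L}\Bigr)\to0,\qquad \beta_n\log\frac nL\to0 .
\]
\item[(B)] The entries are jointly Gaussian, and
\[
n^2\rho_n\log\frac nL\to0 .
\]
\end{enumerate}
Then
\[
\frac{\|J_X\|^2}{\lambda_L}\toP1\qquad\text{and}\qquad\frac{\|J_X\|}{\|J_G\|}\toP1 .
\]
Under \textup{(A$'$)} or \textup{(B)}, we also have $\E\|J_X\|\sim\sqrt{\lambda_L}$.
\end{theorem}

A standard Gaussian $\xi$ satisfies $\E|\xi|^s\le s^{(s-2)/2}$ (take $t=0$ in~\eqref{eq:Is} below). The matrices $G_l$ therefore satisfy (A$'$) with $\alpha_n=0$ and $\beta_n=2/n$, and the second limit follows from the first.

The proof estimates $T_k(X)=\Tr(J_X^\top J_X)^k$ for $k$ up to a large multiple of $\log N$. Under (A$'$), we cut the walks contributing to $\E T_k$ into \emph{blocks}, which contain all edges crossed more than twice. The key fact is that a block with $p$ ports costs about $L^{-p/2}$. At large depth, this cost pays for the combinatorial growth that produces outliers in a single sparse matrix. We count blocks by an encoding in the tradition of F\"uredi and Koml\'os~\cite{FK}, and assemble them with a generating function. For Gaussian products, a related decomposition into trees and chains appears in~\cite{LZ}. Cases (A) and (B) are then reduced to (A$'$).

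\medskip
\noindent\textbf{Diagrams.}
Draw layers $0,\dots,L$ from left to right, each with $n$ vertices, and view $X_{l,ij}$ as the edge between vertex $j$ of layer $l-1$ and vertex $i$ of layer $l$. A \emph{walk with $k$ round trips} is a closed walk that starts in layer $0$ and, $k$ times, goes straight to layer $L$ and straight back. Then $T_k(X)$ is the sum, over these walks, of the product of the entries crossed and the gates visited.

For $f\in\{1,2\}$, an \emph{$f$-diagram of order $k$} is an $f$-tuple of walks with $k/f$ round trips each, whose union is connected and in which every edge $e$ is crossed $s_e\ge2$ times in total. Diagrams are taken up to relabeling of the vertices within each layer. If the diagram $\Gamma$ has $E$ edges and $V$ vertices, $V_L$ of which lie in layer $L$, its \emph{weight} is
\[
w(\Gamma)=m^{V-E}\,2^{V_L}\prod_eq_e^{(s_e-2)/2},\qquad q_e=\alpha_n+s_e\beta_n .
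\]
There are at most $n^V$ labelings, and the gates contribute $2^{V_L-V}$. So under (A$'$), the absolute values of the expectations of all terms with diagram $\Gamma$ sum to at most $w(\Gamma)$. Terms with an edge crossed only once have expectation zero.

A $1$-diagram is \emph{regular} if its graph is a tree and $s_e=2$ for all $e$. Counting labelings shows that a regular diagram contributes $(1-O(k^2/N))\,w(\Gamma)$ to $\E T_k(X)$.

It is convenient to replace each reversal of a walk by an excursion to a new \emph{leaf}, placed in layer $-1$ or $L+1$. The new edges are crossed twice, and the weight is left unchanged. The walks now reverse only at leaves, there are $k$ leaves on each side, and each of the layers $0,\dots,L$ is visited exactly $2k$ times. The first walk starts at a left leaf, called the \emph{root leaf}. Set $\gamma_l=1$ for $0\le l<L$ and $\gamma_L=2$, so that $\Phi(x)=\prod_{l=0}^L(\gamma_l+x)$.

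The first lemma is a variant of the classical Fuss--Catalan count.

\begin{lemma}[Regular diagrams]\label{lem:regular}
The regular diagrams of order $k$ have total weight $mM_k$, where
\[
M_k=\frac1k[x^{k-1}]\Phi(x)^k,\qquad \frac{L^{k-1}}k\le M_k\le u\lambda_L^k .
\]
\end{lemma}

\begin{proof}
Regular diagrams are exactly the contour walks of the layered plane trees, rooted at a left leaf, in which left and right edges alternate around every vertex of layers $0,\dots,L$. Give weight $z$ to each left leaf and $\gamma_l$ to each vertex of layer $l$. Let $\mathsf A_l$ (resp.\ $\mathsf B_l$) be the generating series of the subtrees whose top vertex lies in layer $l$ and has its parent on the right (resp.\ left). Then $\mathsf A_{-1}=z$, $\mathsf B_{L+1}=1$, and for $0\le l\le L$,
\[
\mathsf A_l=\frac{\gamma_l\mathsf A_{l-1}}{1-\mathsf A_{l-1}\mathsf B_{l+1}},\qquad
\mathsf B_l=\frac{\gamma_l\mathsf B_{l+1}}{1-\mathsf A_{l-1}\mathsf B_{l+1}} .
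\]
Hence $\mathsf A_l\mathsf B_{l+1}=\mathsf A_{l-1}\mathsf B_l$. The common value is $U=z\mathsf B_0$, the series that we want. Moreover $\gamma_l/(1-\mathsf A_{l-1}\mathsf B_{l+1})=\gamma_l+U$, so $U=\mathsf A_L=z\Phi(U)$. Lagrange inversion gives the formula. The bounds follow from $L^{k-1}\le\binom{kL}{k-1}\le[x^{k-1}]\Phi^k\le u^{1-k}\Phi(u)^k$.
\end{proof}

\noindent\textbf{Blocks.}
Call an edge \emph{light} if $s_e=2$ and \emph{heavy} if $s_e\ge3$. Cut every light edge of a diagram at its midpoint. The resulting pieces, other than the leaves, are the \emph{blocks}. A block $B$ consists of
\begin{itemize}
\item a connected layered graph of heavy edges, possibly a single vertex, with cycle rank $g(B)$ (edges minus vertices plus one);
\item $p(B)$ half-edges, called \emph{ports}, each pointing left or right;
\item the unoriented pieces of the walks, called \emph{passages}, each of which is a monotone path from a left port to a right port.
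\end{itemize}
Every port is an end of exactly two passages. So there are $p(B)$ passages and $p(B)$ is even. Joining the two passages at each port arranges them into $c(B)\ge1$ closed \emph{loops}. We set
\[
w(B)=m^{-g(B)}\,2^{V_L(B)}\prod_{e\in B}q_e^{(s_e-2)/2}.
\]
A block with one vertex and one loop is \emph{trivial} if $p=2$ and \emph{standard} if $p\ge4$. All other blocks are \emph{exceptional}. An exceptional block has a heavy edge or two loops, so it has $p\ge4$.

To \emph{root} a block is to choose a port and one of its two passages. Rooted blocks are counted up to isomorphisms that preserve the layers and all the above structure. Given $p$ and the layer and direction of the root port, there is exactly one non-exceptional rooted block.

In the next two lemmas we assume (A$'$), fix $K\ge1$, and let $k=k(n)$ satisfy $1\le k\le K\log N$. Put
\[
\zeta=N^{-1/2},\qquad \tau=\min(0.64,\,2/L).
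\]

\begin{lemma}[Exceptional blocks]\label{lem:blocks}
Uniformly in the layer and direction of the root port,
\[
\sum_B w(B)\,\zeta^{c(B)-1}\,\tau^{p(B)/2}=o(L^{-2}),
\]
where $B$ ranges over the rooted exceptional blocks that occur in diagrams of order $k$.
\end{lemma}

\begin{proof}
Let $\delta=\alpha_n+2k\beta_n+2k\alpha_n/\sqrt L$, so that $\delta\to0$. Consider a block with parameters $p,c,g$, and let $S=\sum_{e\in B}s_e$. The multiplicities of its edges between two given consecutive layers sum to at most $\min(p,2k)$. Summing over those edges, we get
\begin{equation}\label{eq:level}
\frac{q_e}\delta\le1,\qquad \sum_e\frac{q_e}\delta\le A:=\min(p,2k,\sqrt L).
\end{equation}

\emph{Step 1: exploration.}
Follow the root loop from the root port, starting along the root passage, until it closes. While an unexplored loop remains, take the earliest discovered vertex that lies on such a loop; it exists by connectivity. Follow one such loop from that vertex, moving right at first, until it closes. The ranks of these restart vertices, in order of discovery, are non-decreasing.

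The exploration consists of $S$ steps, $p$ turns (one at each port) and $c-1$ restarts. Each restart splits one passage in two, so the steps are divided into $p+c-1$ monotone \emph{runs}, some possibly empty. The edges by which vertices are discovered form the \emph{discovery tree}, rooted at the first vertex. A \emph{bridge} is an edge whose removal disconnects the graph of $B$. Every step has one of five types:
\begin{enumerate}
\item it reaches a new vertex;
\item it follows a new edge to a known vertex (there are $g$ such steps, and their edges are not bridges);
\item it follows a known edge that is not a bridge;
\item it crosses a known bridge towards the root;
\item it crosses a known bridge away from the root.
\end{enumerate}

\emph{Step 2: encoding.}
The \emph{word} of $B$ lists the turns, restarts and steps in order. It records the type of each step and, for type~1, whether the edge is a bridge, so there are six letters for steps. We also record:
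\begin{enumerate}[label=(\alph*)]
\item the multiplicities $s_e$ in order of discovery, a composition of $S$ (at most $2^S$ choices);
\item the non-decreasing list of restart vertices among at most $S+1$ vertices (at most $2^{S+c-1}$ choices);
\item for each step of type 2, its endpoint in the next layer (at most $2k$ choices);
\item for each step of type 3, the rank $i\ge1$ of its edge among the known non-bridge edges at the current vertex;
\item for each run that contains a step of type 5, the edge $e^*$ used by its last such step.
\end{enumerate}
These data determine $B$. Indeed, a step of type~4 uses the edge by which the current vertex was discovered. A run is a simple path, so once it crosses a bridge away from the root, it stays beyond that bridge. Each step of type~5 is therefore the first step of the path in the discovery tree from the current vertex to the far end of $e^*$. Note also that $e^*$ is known before its run begins, and that the word and the current position determine which layers it joins.

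\emph{Step 3: distributing the weight.}
Each loop crosses a bridge $e$ equally often in both directions, so exactly $(s_e-2)/2$ steps of type~5 use $e$. Since $(s-2)/2\ge s/6$ for $s\ge3$, the first bound in~\eqref{eq:level} gives
\begin{equation}\label{eq:dist1}
\prod_eq_e^{(s_e-2)/2}\le\delta^{S/6}\prod_{e^*}\frac{q_{e^*}}\delta ,
\end{equation}
with one factor for each run in (e).

In the subgraph formed by the non-bridge edges, all degrees are at least $2$ and $\sum_x(\deg x-2)\le2g$. At most $2k$ steps leave any vertex, so the ranks in (d) satisfy $\sum(i-2)_+\le4kg$. Let $\kappa=1/(8K)$. For large $n$ we have $2k\ee^{4\kappa k}\le2k\sqrt N\le m$, and hence
\begin{equation}\label{eq:dist2}
m^{-g}\le(2k)^{-g}\prod_{\text{type }3}\ee^{-\kappa(i-2)_+}.
\end{equation}

\emph{Step 4: summation.}
Fix the word and the data (a) and (b). Sum the product of the right-hand sides of~\eqref{eq:dist1} and~\eqref{eq:dist2} over the choices (c), (d), (e), which are made successively as the exploration proceeds. Whatever the earlier choices, each choice in (c) contributes a factor at most $1$. Each choice in (d) contributes at most $2+1/\kappa$, and each choice in (e) at most $A$, by~\eqref{eq:level}. Also $2^{V_L}\le2^{S+1}$. The blocks with a given word thus have total weight at most
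\[
2^{c}\,\bigl(8(2+8K)\delta^{1/6}\bigr)^S A^{\min(S,\,p+c-1)} .
\]
Let $j=\min(S,p-4)\ge0$. The exponent of $A$ is at most $4+(c-1)+j$. Using the three bounds that define $A$, together with $\tau L\le2$ and $\sqrt\tau\le0.8$, we get
\begin{align*}
\tau^{p/2}A^{4+(c-1)+j}
&\le\tau^2p^4(2k)^{c-1}(\tau L)^{j/2}\tau^{(p-4-j)/2}\\
&\le\frac4{L^2}\,p^4(2k)^{c-1}\,2^S\,0.8^{p-4}.
\end{align*}
So each word contributes at most $CL^{-2}\,0.9^p\,(C_K\delta^{1/6})^S(4k\zeta)^{c-1}$ to the sum in the lemma, where $C$ is absolute and $C_K=16(2+8K)$. Put $\nu=6C_K\delta^{1/6}+4k\zeta$, which tends to $0$. The word of an exceptional block contains a letter other than a turn. Summing over such words according to their length $h$ gives the bound
\[
\frac C{L^2}\sum_{h\ge1}\bigl((0.9+\nu)^h-0.9^h\bigr)=o(L^{-2}).\qedhere
\]
\end{proof}

\begin{lemma}[Irregular diagrams]\label{lem:irregular}
Fix $\varepsilon>0$. The $1$-diagrams of order $k$ that are not regular have total weight $o\bigl(N(1+\varepsilon)^k\lambda_L^k\bigr)$. The $2$-diagrams of order $k$ have total weight $o\bigl(N^2(1+\varepsilon)^k\lambda_L^k\bigr)$.
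\end{lemma}

\begin{proof}
\emph{Step 1: from a diagram to a tree of blocks.}
The blocks and leaves of an $f$-diagram $\Gamma$, joined by the light edges, form a connected multigraph. If $g'$ is its cycle rank, then $w(\Gamma)=m^{1-g'}\prod_Bw(B)$. Split each block into its loops, each port staying with its own loop. This adds $\sum_B(c(B)-1)$ vertices and no edges to the multigraph. It leaves at most $f$ components, because every walk stays connected. Therefore
\begin{equation}\label{eq:loops}
\sum_B(c(B)-1)\le g'+f-1 .
\end{equation}

A \emph{chain} is a maximal path of light edges whose inner vertices are trivial blocks. Chains are monotone. Delete $g'$ chains, together with their inner vertices, so that a tree remains. No deleted chain ends at a leaf. The $2g'$ ports at the ends of the deleted chains belong to non-trivial blocks, and we call them \emph{open}. The deleted trivial blocks do not lie in layer $L$, so they have weight one.

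For each isomorphism class of rooted blocks, fix a representative, an ordering of its non-root ports, and a preferred passage at each of them. The start of the first walk roots the block adjacent to the root leaf; identify this block with its representative. Each of its other ports is open, or leads to a leaf, or leads to another block. In the last case we root that block by continuing the preferred passage, and we repeat. This encodes the remaining structure as an ordered tree $\mathcal T$ of rooted blocks.

To recover $\Gamma$ from $\mathcal T$, match the open left ports to open right ports, in order of increasing layer. For a left port in layer $l$, the candidates are the unmatched open right ports in layers below $l$. In any diagram that extends the current matching, each candidate starts a chain crossing from layer $l-1$ to layer $l$. So there are at most $k$ candidates. The passages can be joined along each chain in two ways. If $f=2$, we also choose the starting leaf and the orientation of the second walk, in at most $2k$ ways. By~\eqref{eq:loops}, the diagrams encoded by $\mathcal T$ have total weight at most
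\begin{equation}\label{eq:fibre}
m\Bigl(\frac{2k}\zeta\Bigr)^{f-1}\Bigl(\frac{2k}{m\zeta}\Bigr)^{g'}\prod_{B\in\mathcal T}w(B)\zeta^{c(B)-1}.
\end{equation}

\emph{Step 2: summing over trees.}
Let $z=((1+\varepsilon)\lambda_L)^{-1}$ and $v=z\Phi(u)=u/(1+\varepsilon)$. Define
\[
a_{-1}=z,\quad a_l=(\gamma_l+u)a_{l-1},\qquad b_{L+1}=1,\quad b_l=(\gamma_l+u)b_{l+1}\qquad(0\le l\le L).
\]
Then $a_l$ increases, $b_l$ decreases, and $a_{l-1}b_l=v$. Moreover,
\[
t_l:=a_{l-1}b_{l+1}=\frac v{\gamma_l+u}\asymp\frac1L,\qquad t_l\le\min\Bigl(0.59,\frac{\sqrt2}L\Bigr),\qquad \frac{\gamma_lt_l}{1-t_l}\le v .
\]
Let $\eta=N^{-1/8}$, so that $(1+\eta)^2t_l\le\tau$ for large $n$. For a port $\pi$ attached in layer $l$, set $x_\pi=a_{l-1}$ if it points left and $x_\pi=b_{l+1}$ if it points right. A passage joins a left port in some layer $l$ to a right port in a layer $l'\ge l$, and $a_{l-1}b_{l'+1}\le t_l$. Multiplying over the passages of a block gives
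\begin{equation}\label{eq:ports}
\prod_{\pi\in B}(1+\eta)x_\pi\le\tau^{p(B)/2}.
\end{equation}

Choose $\omega\to\infty$ with $\omega\le N^{1/8}$, so slowly that $\omega$ times the bound of Lemma~\ref{lem:blocks} is still $o(L^{-2})$. Define the \emph{mass} of a tree as the product of the following factors: $w(B)\zeta^{c(B)-1}$ for each block, an additional $\omega$ for each exceptional block, $\eta x_\pi$ for each open port, and $z$ for each left leaf.

We claim that for large $n$, the finite trees that can hang from a non-open port $\pi$ have total mass at most $x_\pi$. We use induction on the maximal height allowed. Suppose that $\pi$ points right and leads to layer $l$, so that $x_\pi=b_l$. If $l=L+1$, the only tree is a leaf, of mass $1=b_{L+1}$. Otherwise, consider the top block of the tree. By induction, each of its non-root ports $\pi'$ contributes at most $(1+\eta)x_{\pi'}$. For a trivial block the bound is $x_{\pi'}$, since its ports are never open. So the trivial block contributes at most $\gamma_lb_{l+1}$. The standard blocks contribute at most
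\[
\gamma_lb_{l+1}\sum_{j\ge2}(1+\eta)^{2j-1}t_l^{j-1}\le(1+o(1))\,v\,b_{l+1}.
\]
By~\eqref{eq:ports} and Lemma~\ref{lem:blocks}, the exceptional blocks contribute at most
\[
\frac{o(L^{-2})}{a_{l-1}}=\frac{o(L^{-2})}{t_l}\,b_{l+1}=o(u)\,b_{l+1}.
\]
These errors are uniform in $l$ and in the height. Since $v=u/(1+\varepsilon)$, the total is at most $(\gamma_l+u)b_{l+1}=b_l$. For left ports, exchange the roles of $a$ and $b$. This proves the claim. In particular, all the trees $\mathcal T$ together have mass at most $zb_0=v$.

\emph{Step 3: conclusion.}
We have $mv\asymp N$, so $2k/(m\zeta)\le\eta^2v/\omega$ for large $n$. A deleted chain joins a right port $\pi$ in a layer $l$ to a left port $\pi'$ in a layer $l'>l$, and $x_\pi x_{\pi'}=b_{l+1}a_{l'-1}\ge v$. If $\mathcal T$ has $h$ exceptional blocks, then~\eqref{eq:fibre} is thus at most
\[
m\,z^{-k}\,(2k\sqrt N)^{f-1}\,\omega^{-g'-h}\operatorname{mass}(\mathcal T).
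\]
Sum over $\mathcal T$. A $1$-diagram with $g'=h=0$ is regular, so the other $1$-diagrams weigh at most $mvz^{-k}/\omega=o(Nz^{-k})$ in total. The $2$-diagrams weigh at most $2k\sqrt N\,mvz^{-k}=o(N^2z^{-k})$.
\end{proof}

We turn to correlated weights. For trace moments, the worst case is that of equal positive covariances, which is a rank-one perturbation of each layer. Let $\one=n^{-1/2}(1,\dots,1)^\top$.

\begin{lemma}[Comparison for correlated Gaussian entries]\label{lem:corr}
Assume \textup{(B)}. Let $\theta=n\sqrt{\rho_n}$ and $Z_l=G_l+\theta\xi_l\one\one^\top$, where the $\xi_l$ are i.i.d.\ standard Gaussians, independent of everything else.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all integers $k,f\ge1$, we have $|\E T_k(X)^f-\E T_k(G)^f|\le\E T_k(Z)^f-\E T_k(G)^f$.
\item If $K$ is fixed and $1\le k\le K\log N$, then $\bigl(\E\|J_Z-J_G\|_{\HS}^{2k}\bigr)^{1/k}=o(L)$.
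\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$, $\Sigma+\Delta$ and $\Sigma+\Delta'$ be the covariance matrices of all the entries of $G$, $X$ and $Z$. Entry by entry, $\Sigma\ge0$ and $|\Delta|\le\Delta'$. Expanding the products in Wick's formula gives $|\E F(X)-\E F(G)|\le\E F(Z)-\E F(G)$ for every monomial $F$. Given the gates, $T_k^f$ is a polynomial with nonnegative coefficients. This proves (i).

For (ii), set $D_L=I$ and $P_{l',l}=D_{l'-1}G_{l'-1}\cdots G_{l+1}D_l$, with $P_{l+1,l}=D_l$. Then
\[
J_Z-J_G=\sum_{\emptyset\ne I\subset\{1,\dots,L\}}\theta^{|I|}A_I\prod_{l\in I}\xi_l ,
\]
where, for $I=\{l_1<\dots<l_j\}$, the matrix $A_I$ has rank at most one and
\begin{equation}\label{eq:AI}
\|A_I\|_{\HS}=|P_{L+1,l_j}\one|\cdot|P_{l_1,0}^\top\one|\cdot\prod_{i<j}|\one^\top P_{l_{i+1},l_i}\one| .
\end{equation}

Nelson's theorem~\cite{Nelson} states that, for $q\ge2$, the Ornstein--Uhlenbeck operator that multiplies the $j$-th Gaussian chaos by $(q-1)^{-j/2}$ is a contraction from $L^2$ to $L^q$. This operator has a positive kernel, so the same holds for functions with values in a Euclidean space. Apply it in the variables $\xi_l$ with $q=2k$, and then use the triangle inequality in $L^k$ for the remaining variables. This gives
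\begin{equation}\label{eq:hyper}
\bigl(\E\|J_Z-J_G\|_{\HS}^{2k}\bigr)^{1/k}\le\sum_{I\neq\emptyset}(2k\theta^2)^{|I|}\bigl(\E\|A_I\|_{\HS}^{2k}\bigr)^{1/k}.
\end{equation}

Let $y$ be a unit vector and $D$ a Bernoulli gate matrix. Each of $|DG_ly|^2$ and $|G_ly|^2/2$ is an average $R$ of $n$ i.i.d.\ subexponential variables of mean one. Hence $\E R^k\le\E\ee^{k(R-1)}\le\ee^{Ck^2/n}$ for $k\le n/8$. By iteration, the squared $L^{2k}$ norms of $|P_{l',l}\one|$ and $|P_{l_1,0}^\top\one|$ are at most $2\ee^{Ck/N}\le3$.

Next, $|\one^\top P_{l+1,l}\one|\le1$. If $l'\ge l+2$, then $\one^\top P_{l',l}\one$ is a centered Gaussian given everything except $G_{l'-1}$, with variance at most $\frac2n|P_{l'-1,l}\one|^2$. Its squared $L^{2k}$ norm is therefore at most $12k/n$.

The factors in~\eqref{eq:AI} are independent. There are $L$ choices for $l_1$, and summing over each gap $l_{i+1}-l_i$ gives a factor at most $1+12k/N\le2$. So~\eqref{eq:hyper} is at most $9L\sum_{j\ge1}(4k\theta^2)^j$. This is $o(L)$, since $k\theta^2\to0$ by (B).
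\end{proof}

The last lemma reduces (A) to (A$'$). A plain truncation would perturb the means and variances, and such errors compound over the layers, so we preserve both exactly.

\begin{lemma}[Truncation]\label{lem:trunc}
Under \textup{(A)}, there are matrices $\widetilde X_l$ that satisfy the hypotheses of Theorem~\ref{thm:main} with \textup{(A$'$)} and for which $\P(\widetilde X_l=X_l\text{ for all }l)\to1$.
\end{lemma}

\begin{proof}
Choose $R=R_n\gg r_n$ with $R^2(1+\log n/\sqrt L)\to0$. Note that $r_n^2\ge2/n$. For an entry $X_e$, let $\pi_e=R^{-2}\,\E[X_e^2;|X_e|>R]$, which is less than $1$. The events that $X_e$ is the only entry exceeding $R$ in absolute value are disjoint. By independence and Markov's inequality,
\[
r_n^2\ge(1-r_n^2/R^2)\,R^2\sum_e\pi_e ,
\]
so $\sum_e\pi_e\to0$.

If $\pi_e=0$, let $\widetilde X_e=X_e$. Otherwise, using independent randomness, let $\widetilde X_e=X_e\mathbf 1_{|X_e|\le R}$ with probability $1-\pi_e$, and let $\widetilde X_e=U_e$ with probability $\pi_e$, where
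\[
U_e^2=\frac2n+(1-\pi_e)R^2,\qquad \E U_e=\frac{1-\pi_e}{\pi_e}\,\E[X_e;|X_e|>R].
\]
Such a two-valued variable exists, because the prescribed mean is at most $(1-\pi_e)R$ in absolute value. By construction, $\E\widetilde X_e=0$, $\E\widetilde X_e^2=2/n$ and $\widetilde X_e^2\le2R^2$. So (A$'$) holds with $\alpha_n=2R^2$ and $\beta_n=0$. Finally, $\P(\widetilde X_e\ne X_e)\le2\pi_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:trunc}, we may assume (A$'$) or (B).

\emph{Upper bound.}
Fix $\varepsilon>0$ and $K\ge1$, and let $k=\lfloor K\log N\rfloor$. Under (A$'$), Lemmas~\ref{lem:regular} and~\ref{lem:irregular} give $\E T_k(X)\le2N(1+\varepsilon)^k\lambda_L^k$ for large $n$, since $mu\le N$. This applies in particular to $G$. Now $T_k^{1/(2k)}$ is a Schatten norm of the Jacobian, and it is dominated by the Hilbert--Schmidt norm. Under (B), Lemma~\ref{lem:corr} therefore gives
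\[
(\E T_k(X))^{1/(2k)}\le(\E T_k(Z))^{1/(2k)}\le(\E T_k(G))^{1/(2k)}+o(\sqrt L).
\]
In both cases,
\[
\limsup_{n\to\infty}\ \lambda_L^{-1}\bigl(\E\|J_X\|^{2k}\bigr)^{1/k}\le(1+\varepsilon)\ee^{1/K}.
\]
Here $k\to\infty$, while $\varepsilon$ and $K$ are arbitrary. Markov's inequality gives the upper bound in probability, and Jensen's inequality gives it in expectation.

\emph{Concentration of fixed moments.}
We show that for fixed $k$,
\begin{equation}\label{eq:two}
\E T_k(X)^f\sim(mM_k)^f,\qquad f=1,2 .
\end{equation}
By Lemma~\ref{lem:regular}, $mM_k\asymp N\lambda_L^k$, with constants depending on $k$. Under (A$'$), the case $f=1$ thus follows from Lemma~\ref{lem:irregular}.

Only pairs of walks that share a vertex contribute to the variance of $T_k(X)$. For these pairs, the expectations of the products sum to $o(N^2\lambda_L^{2k})$ in absolute value, by Lemma~\ref{lem:irregular} for $2$-diagrams of order $2k$. Two independent uniform labelings of $1$-diagrams share a vertex with probability $O(k^2/N)$. So the products of the expectations also sum to $o((mM_k)^2)$. This proves~\eqref{eq:two} under (A$'$), and in particular for $G$.

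Under (B), we have $(\E T_k(G)^f)^{1/(2kf)}\gg\sqrt L$. Lemma~\ref{lem:corr}(ii), with $kf$ in place of $k$, and the triangle inequality give $\E T_k(Z)^f\sim\E T_k(G)^f$. Lemma~\ref{lem:corr}(i) then yields~\eqref{eq:two}.

\emph{Lower bound.}
By~\eqref{eq:two}, $T_k(X)/(mM_k)\to1$ in probability. Let $S_k$ be a sum of $k$ independent variables with probability generating function $\Phi(ux)/\Phi(u)$. These variables have mean one, because $u$ minimizes $\Phi(x)/x$. Since $M_1=2\le\Phi(u)$, we have for fixed $k\ge2$
\[
\|J_X\|^{2(k-1)}\ge\frac{T_k(X)}{T_1(X)},\qquad
\frac{M_k}{M_1}=\frac{\Phi(u)}{2k}\lambda_L^{k-1}\P(S_k=k-1)\ge\frac{\lambda_L^{k-1}}k\P(S_k=k-1).
\]
Passing to subsequences, we may assume that $L$ is constant or that $L\to\infty$. In the first case, the local central limit theorem gives $\P(S_k=k-1)\ge c_0/\sqrt k$ for large $k$, with $c_0>0$ independent of $k$. In the second case $uL\to1$, so $S_k$ converges in law to a Poisson variable of mean $k$. The same bound then holds in the limit, by Stirling's formula. Thus, with probability tending to one,
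\[
\|J_X\|^2\ge\lambda_L\bigl(c_0/(2k^{3/2})\bigr)^{1/(k-1)} .
\]
Letting $k\to\infty$ gives the lower bound in probability, and hence in expectation.
\end{proof}

\section{Jacobian in Very Sparse Networks}

We now prune an i.i.d.\ Gaussian network so that each neuron keeps $d=d(n)\le n$ incoming weights on average, and we rescale the result to variance $2/n$. Lemma~\ref{lem:gates} applies, so the results of this section concern the true Jacobian $\widehat J$. For each pruning method we give a range of $d$ in which universality holds and a range in which it fails. The failures rely on the fact that a large norm created in the first layers survives the remaining ones.

\begin{lemma}[Persistence of a large norm]\label{lem:persist}
Let $L=o(n)$. Suppose that the entries of the $X_l$ are independent and centered, with variance $2/n$ and fourth moment at most $1/n$. Write $J^{(j)}=X_jD_{j-1}\cdots X_1D_0$. For large $n$ and every $j\le L$, conditionally on $J^{(j)}$, we have $\|J_X\|\ge\|J^{(j)}\|/2$ with probability at least $1/10$.
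\end{lemma}

\begin{proof}
Fix a vector $y$, and let $D=D_l$ and $y'=X_{l+1}Dy$. Then $\E|y'|^2=|y|^2$, $\E|Dy|^4=\frac14(|y|^4+|y|_4^4)$ and $\E|Dy|_4^4=\frac12|y|_4^4$. Given $D$, the coordinates of $y'$ are independent, with variance $\frac2n|Dy|^2$ and fourth moment at most $\frac{12}{n^2}|Dy|^4+\frac1n|Dy|_4^4$. Therefore
\[
\E|y'|_4^4\le\tfrac6n|y|^4+\tfrac12|y|_4^4,\qquad \E|y'|^4\le|y|^4+|y|_4^4+\E|y'|_4^4 .
\]
So $\psi(y)=|y|^4+3|y|_4^4$ satisfies $\E\psi(y')\le(1+24/n)\psi(y)$. The image $y''$ of $y$ under layers $j+1,\dots,L$ thus has $\E|y''|^2=|y|^2$ and $\E|y''|^4\le4\ee^{24/N}|y|^4\le5|y|^4$. The Paley--Zygmund inequality gives $\P(|y''|\ge|y|/2)\ge9/80$. Take for $y$ the image under $J^{(j)}$ of a top singular vector.
\end{proof}

\subsection{Random Pruning}

Here each weight is kept independently with probability $d/n$. After rescaling, the entries are i.i.d.\ copies of $\sqrt{2/d}\,b\,\xi$, where $b$ is Bernoulli$(d/n)$ and $\xi$ is an independent standard Gaussian.

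\begin{theorem}[Random pruning]\label{thm:random}
Let $L=o(n)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d\gg\log(n/L)$, then $\|\widehat J\|^2/\lambda_L\to1$ in probability and $\E\|\widehat J\|\sim\sqrt{\lambda_L}$.
\item If $L\to\infty$ and $1\ll d\ll\log n/\log L$, then $\liminf\P(\|\widehat J\|\ge L^A)\ge1/10$ for every fixed $A>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (A$'$) holds with $\alpha_n=0$ and $\beta_n=2/d$, which gives (i).

For (ii), let $I_l$ be the set of rows of $J^{(l)}$ with norm at least $2^l$, so that $|I_0|=n$. An entry is at least $2$ in absolute value with probability $\pi=\frac dn\P(\xi^2\ge2d)$, and $\ee^{-2d}\le n\pi\le1$ for large $d$. Condition on $J^{(l)}$ and $D_l$, and let $I'$ be the set of indices in $I_l$ whose gate equals $1$. A given row of $X_{l+1}$ has such an entry in a column of $I'$ with probability at least $\pi|I'|/2$. The sign of that entry is uniform, and $\max_\pm|y\pm y'|\ge|y'|$ for all vectors $y,y'$. So the corresponding row of $J^{(l+1)}$ then belongs to $I_{l+1}$ with probability at least $1/2$.

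The rows are conditionally independent. If $|I_l|\ge\sqrt n$, Chernoff's bound, applied first to $|I'|$ and then to $|I_{l+1}|$, gives
\[
|I_{l+1}|\ge\ee^{-2d}|I_l|/32
\]
outside an event of probability $2\exp(-n^{1/3})$. Let $j=\lceil A\log_2L\rceil+1$, which is at most $L$ for large $n$. Since $(32\ee^{2d})^j=n^{o(1)}$, the set $I_j$ is nonempty with probability tending to one, and then $\|J^{(j)}\|\ge2L^A$. The fourth moment of an entry is $12/(nd)$, so Lemma~\ref{lem:persist} completes the proof.
\end{proof}

The corresponding result of~\cite{DHSSY} requires $d\gg\log^9n$ and fixed depth.

\subsection{Magnitude-Based Pruning}

Now a weight is kept when its magnitude exceeds a threshold. Let $t\ge0$ solve $\P(|\xi|>t)=d/n$. The rescaled entries are i.i.d.\ copies of
\[
\sqrt{\frac2{d\sigma^2}}\;\xi\,\mathbf 1_{|\xi|>t},\qquad \sigma^2=\E\bigl[\xi^2\bigm||\xi|>t\bigr].
\]
We use the exact normalization, since any error in it is raised to the power $L$.

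\begin{theorem}[Depth lowers the sparsity threshold]\label{thm:magnitude}
Let $L=o(n)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d\gg1+\log n/\sqrt L$, then $\|\widehat J\|^2/\lambda_L\to1$ in probability and $\E\|\widehat J\|\sim\sqrt{\lambda_L}$.
\item If $L\ge2$ and $1\ll d\ll\log n/(\sqrt L\log L)$, then $\liminf\P(\|\widehat J\|\ge A\sqrt L)\ge1/20$ for every fixed $A\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu_s=\E[|\xi|^s;|\xi|>t]$. For $s\ge4$, integration by parts gives
\[
\mu_s=t^{s-1}\mu_1+(s-1)\mu_{s-2}\le(t^2+s-1)\mu_{s-2}.
\]
Together with $\mu_3^2\le\mu_2\mu_4$, this yields
\begin{equation}\label{eq:Is}
\mu_s\le(t^2+s)^{(s-2)/2}\mu_2,\qquad s\ge3 .
\end{equation}
We have $\max(1,t^2)\le\sigma^2\le t^2+2$, where the upper bound follows from the usual estimate of the Mills ratio. So the moment bound in (A$'$) holds with
\[
\alpha_n=\frac2d,\qquad \beta_n=\frac2{d\max(1,t^2)} .
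\]
If $d\le\sqrt n$, then $t^2\ge\frac12\log n$ for large $n$. In all cases, therefore, $\beta_n\log N\le4/d+2\log n/\sqrt n\to0$. This proves (i).

In (ii) we have $t\to\infty$, so every nonzero entry has square at least $1/d$. Let $\Delta=\lceil2Ad\sqrt L\rceil$. Condition on $D_0$, which has at least $n/4$ ones with probability tending to one. Call an index $i$ a \emph{hub} if $(D_1)_{ii}=1$ and both row $i$ of $X_1D_0$ and column $i$ of $X_2$ have at least $\Delta$ nonzero entries. These $n$ events are independent, and each has probability at least
\[
\frac12\Bigl(\Bigl(\frac d{4\Delta}\Bigr)^\Delta\ee^{-2d}\Bigr)^2=\exp\bigl(-O(d\sqrt L\log L)\bigr)=n^{-o(1)}.
\]
So a hub exists with probability tending to one. Take the first hub $i$ and write $J^{(2)}=R'+R$, where $R$ is the product of that column and that row. Then $\|R\|\ge\Delta/d\ge2A\sqrt L$.

Given the gates and the positions of the nonzero entries, changing the sign of column $i$ of $X_2$ preserves the law and turns $J^{(2)}$ into $R'-R$. Since $\max_\pm\|R'\pm R\|\ge\|R\|$, we get $\|J^{(2)}\|\ge2A\sqrt L$ with probability at least $1/2-o(1)$. The fourth moment of an entry is at most $20/(nd)$, so Lemma~\ref{lem:persist} applies.
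\end{proof}

The two methods therefore differ by more than their scaling factors. Take $L=\lceil\log^2n\rceil$ and $1\ll d\ll\log n/\log\log n$. Magnitude-based pruning then reproduces the dense value $\sqrt{2\ee L}$. Random pruning, with the same sparsity and the same variance, exceeds any fixed power of $L$ with probability bounded away from zero. The weights kept by magnitude all have nearly the same size, whereas random pruning leaves rare paths made only of large weights.

\section{Jacobian with Correlated Weights}

We return to the model with independent gates and locate the level of correlation at which stability is lost. The example in (ii) is the equicorrelated model, which is simulated in~\cite{DHSSY} and used for a single matrix in~\cite[Remark~3]{BMP}.

\begin{theorem}[Stability with correlated weights]\label{thm:dependent}
Let $L=o(n)$, and let the $X_l$ be independent centered Gaussian matrices with entries of variance $2/n$.
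\begin{enumerate}[label=\textup{(\roman*)}]
\item If the correlations between distinct entries are uniformly $o(n^{-1}/\log(n/L))$, then $\|J_X\|^2/\lambda_L\to1$ in probability and $\E\|J_X\|\sim\sqrt{\lambda_L}$.
\item If all correlations between distinct entries of a layer equal $32/n$ and $L\to\infty$, then $\P(\|J_X\|\ge\ee^{L/3})\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is case (B) of Theorem~\ref{thm:main}.

In (ii), we may write $X_l=\sqrt{1-32/n}\,G_l+8\xi_l\one\one^\top$. By Chernoff's bound, with probability tending to one we have $\one^\top D_l\one\ge3/8$ for all $l$. Condition on such gates and on the $G_l$. Then $\one^\top J_X\one$ is a multi-affine polynomial in $\xi_1,\dots,\xi_L$, and its coefficient of $\xi_1\cdots\xi_L$ is $8^L\prod_{l<L}\one^\top D_l\one\ge3^L$.

For real $a,b$ and $s\ge0$, we have $\P(|a\xi+b|\le s)\le\P(|a\xi|\le s)$. Applying this to one variable at a time shows that $|\one^\top J_X\one|$ stochastically dominates $\prod_l3|\xi_l|$. Since $\E\log(3|\xi|)=0.46\ldots>1/3$, the law of large numbers finishes the proof.
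\end{proof}

Part (i) cannot be obtained by sharpening the one-layer comparison of~\cite{DHSSY}, which controls $\|UXV\|-\|UGV\|$ for arbitrary bounded deterministic matrices $U,V$. That comparison already fails at correlations of order $n^{-3/2}$. To see this, let $Q$ be a symmetric conference matrix: it has zero diagonal, entries $\pm1$ elsewhere, and $Q^2=(n-1)I$. Paley's construction provides one for infinitely many $n$. Put
\[
P=\tfrac12\bigl(I+Q/\sqrt{n-1}\bigr),\qquad X=(I-\one\one^\top)G+\sqrt2\,\one\one^\top GP .
\]
Then $P$ is a projection of rank $n/2$, and
\[
\Cov(X_{ij},X_{i'j'})=\frac2n\Bigl(\delta_{ii'}\delta_{jj'}+\frac{Q_{jj'}}{n\sqrt{n-1}}\Bigr).
\]
For $U=\one\one^\top$ and $V=I-P$, we have $UXV=0$, while $\|UGV\|\to1$ in probability.

\section{Conclusion and Limitations}

We proved that the Jacobian norm is universal at every depth $L=o(n)$, for sparse weights and for correlated Gaussian weights. The critical correlation is $1/n$, up to a logarithmic factor. Under magnitude-based pruning, the number of weights that a neuron needs decreases with depth, and from $L=\log^2n$ onwards any diverging number is enough.

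Some gaps remain. The two parts of Theorem~\ref{thm:dependent} differ by a factor $\log(n/L)$, and those of Theorems~\ref{thm:random} and~\ref{thm:magnitude} by a factor of up to $\log L$. We do not treat bounded $d$, depths proportional to the width, or pruning that keeps an exact number of weights. Finally, Lemma~\ref{lem:gates} needs independent symmetric weights. For correlated or asymmetric weights our results, like Theorem~\ref{thm:old}, concern the model with independent gates.

\end{document}
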